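\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf A short proof of the nondegeneracy criterion for linearly constrained
sparse group square-root Lasso problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearly constrained sparse group square-root Lasso problems can be solved by a dual
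augmented Lagrangian method with semismooth Newton inner iterations. Wang and Tang
showed that three conditions for this method are equivalent: primal constraint
nondegeneracy, positive definiteness of all generalized Hessians of the subproblem,
and positive definiteness of one particular generalized Hessian. We give a short
proof of their theorem. The subspace that nondegeneracy requires to be the whole
space is exactly the range of the particular Hessian, and it lies in the range of
every other one. This is read off from the formulas for the proximal mappings, and
all the implications follow from it at once.
\end{abstract}

\section{Introduction}

This paper is concerned with the linearly constrained sparse group square-root Lasso
problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\Big\{\norm{\cA x-b}+\lambda_1\sum_{j=1}^J\omega_j\norm{x_{G_j}}
+\lambda_2\norm{x}_1\ \Big|\ \cB_Ex=c_E,\ \cB_Ix\ge c_I\Big\}.
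\end{equation}
Here $\cA$, $\cB_E$ and $\cB_I$ are matrices with $m$, $m_E$ and $m_I$ rows, the
groups $G_1,\dots,G_J$ partition $\{1,\dots,n\}$, the weights $\omega_j$ are
positive, and $\lambda_1,\lambda_2\ge0$.

The model combines three variants of the Lasso of Tibshirani \cite{Tib}. Its penalty
is that of Friedman, Hastie and Tibshirani \cite{FHT}, which selects both groups and
single variables. Its loss is that of Belloni, Chernozhukov and Wang \cite{BCW},
which can be tuned without knowing the noise level. Its linear constraints express
prior information, as in the constrained Lasso \cite{GZ}.

On the computational side, Li, Sun and Toh \cite{LST} applied the augmented
Lagrangian method (ALM) to the dual of the Lasso and solved the subproblems by the
semismooth Newton (SSN) method. Zhang et al.\ \cite{ZZST} extended this approach to
the sparse group penalty, Chu, Toh and Zhang \cite{CTZ} treated unconstrained
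square-root models, and Wang and Tang \cite{WT} treated \eqref{eq:problem}. The local
convergence theory of the SSN method asks for positive definite generalized Hessians.
The main theorem of Wang and Tang \cite[Theorem 5.1]{WT} says that this property is
equivalent to primal constraint nondegeneracy, and that it suffices to test one matrix
$\widehat H$. Its prototype is a theorem of Zhao, Sun and Toh \cite{ZST} for
semidefinite programming. A related equivalence for $C^2$-cone reducible functions,
under further assumptions, was later obtained in \cite{WT25} using the second order
variational analysis of \cite{TW}.

The only earlier proof of the theorem that we know is the one in \cite{WT}, which has
two separate parts. Sufficiency of nondegeneracy is shown by following a null vector
through several orthogonality relations. This part uses the semidefiniteness theorem
of \cite{ZZST}, an eigenvalue bound for the Jacobians, and the projection onto a sum
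of two dual balls. Necessity is shown by contradiction, with a second analysis of the
groups. We replace both parts by the single relation
\[
\Range H\ \supseteq\ \Range\widehat H\ =\ \R^m\times\cL ,
\]
where $H$ is any generalized Hessian and nondegeneracy is the statement
$\cL=\R^{m_E+m_I}$. The proof needs no orthogonal complements, eigenvalue bounds or
dual balls, and it invokes no result of \cite{WT} or \cite{ZZST}.

The ingredients are not new. The splitting of the sparse group Jacobian into diagonal
and rank-one parts is due to Zhang et al.\ \cite[proof of Theorem 3.1]{ZZST}, and the
resulting Gram factorization is used in \cite{ZZST} and \cite[Section 6]{WT} to reduce
the cost of a Newton step. Z.~Deng and So \cite{DS} used a Gram factorization to prove
that nondegeneracy is sufficient for the equality constrained Lasso, where the
Jacobians are diagonal. For a different Newton equation and without constraints,
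K.~Deng \cite[Lemma 3.1]{Deng} also argues from an inclusion that holds for all
Jacobians $Q$ and is an equality for one; his subspace is $\ker(I-Q)$. Our
contribution is the observation that the factorization gives the range of
$\widehat H$ exactly, so that nothing else is needed.

Sections \ref{sec:prelim}--\ref{sec:alm} set up the optimality conditions, the
generalized Jacobians and the generalized Hessian. Section \ref{sec:theory} proves the
theorem and comments on its hypotheses, and Section \ref{sec:conclusion} concludes.

\subsection{Additional notations}

We write $\norm{\cdot}$ for the Euclidean norm and $\Pi_+$ for the projection onto
$\R^{m_I}_+$. Vector inequalities are componentwise, and the coordinates of $\R^n$
are ordered group by group. For a closed convex set $C$, the tangent cone at $a$ is
$T_C(a)$, and $\lin T_C(a)$ is the largest subspace contained in it. For $a\in\R^r$
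we put
\[
S(a):=\{d\in\R^r\mid d_i=0\ \text{whenever}\ a_i=0\}.
\]

\section{Preliminaries}\label{sec:prelim}

For a closed proper convex function $f$, let $\Prox_f(a)$ be the minimizer of
$f+\frac12\norm{\cdot-a}^2$. Thus
\begin{equation}\label{eq:proxchar}
a'=\Prox_f(a)\iff a-a'\in\partial f(a').
\end{equation}
Let $h:=\norm{\cdot}$, in any dimension, and let $p:=p_1+p_2$ with
$p_1(x):=\lambda_1\sum_j\omega_j\norm{x_{G_j}}$ and $p_2(x):=\lambda_2\norm{x}_1$.
With slack variables, \eqref{eq:problem} becomes
\[
(P)\qquad \min_{x,y,z}\big\{h(y)+p(x)\ \big|\ \cA x-y=b,\ \cB_Ex=c_E,\
\cB_Ix+z=c_I,\ z\le0\big\}.
\]
We stack the data as $N:=(\cA;\cB_E;\cB_I)$ and $c:=(b;c_E;c_I)$, and the multipliers
as $\mu:=(u;v_E;v_I)$. In minimization form, and with $h^*,p^*$ the conjugate
functions, the dual problem is
\[
(D)\qquad \min_{\mu,w,s}\big\{h^*(w)+p^*(s)+\inprod{c}{\mu}\ \big|\
N^T\mu+s=0,\ w=u,\ v_I\le0\big\}.
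\]
A KKT point consists of a feasible point $(\bar x,\bar y,\bar z)$ of $(P)$ and a
vector $\bar\mu=(\bar u;\bar v_E;\bar v_I)$ with
\[
\bar u\in\partial h(\bar y),\qquad -N^T\bar\mu\in\partial p(\bar x),\qquad
\bar v_I\le0,\qquad \inprod{\bar v_I}{\bar z}=0 .
\]
We fix such a point and a number $\sigma>0$. (The Slater conditions of \cite{WT}
serve to guarantee that solutions exist, and we do not need them.) By
\eqref{eq:proxchar} and complementarity,
\begin{equation}\label{eq:fixed}
\bar y=\Prox_{\sigma h}(\bar y+\sigma\bar u),\qquad
\bar x=\Prox_{\sigma p}(\bar x-\sigma N^T\bar\mu),\qquad
-\bar z=\Pi_+(\sigma\bar v_I-\bar z).
\end{equation}
We keep the standing assumption of \cite{WT}.

\begin{assumption}\label{as:y}
The residual $\bar y=\cA\bar x-b$ is nonzero.
\end{assumption}

Our tool is the following familiar fact.

\begin{lemma}\label{lem:range}
Let $P$ and $Q$ be symmetric positive semidefinite, and let $M$ be a matrix of
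compatible size. Then $P+MQM^T$ is symmetric positive semidefinite, and its range is
$\Range P+M\Range Q$.
\end{lemma}

\begin{proof}
Every real matrix $F$ satisfies $\Range FF^T=\Range F$. Apply this to
$F=[\,P^{1/2}\ \ MQ^{1/2}\,]$, to $F=P^{1/2}$ and to $F=Q^{1/2}$.
\end{proof}

\section{The generalized Jacobians of the three proximal mappings}\label{sec:jac}

The theorem concerns the following sets of matrices. They are those of
\cite[Section 3]{WT}, where the matrix $W_j$ below is written as $I-\Sigma_j$.

\begin{itemize}
\item $\Prox_{\tau h}(\cdot)$:

For $\tau>0$, the Clarke Jacobian $\partial\Prox_{\tau h}(a)$ consists of the
matrices $W=\alpha I+\beta aa^T$ with
\[
\begin{cases}
\alpha=1-\tau/\norm a,\quad \beta=\tau/\norm a^3, &\text{if }\norm a>\tau,\\
\alpha=0,\quad \beta\in[0,\tau^{-2}], &\text{if }\norm a=\tau,\\
\alpha=0,\quad \beta=0, &\text{if }\norm a<\tau.
\end{cases}
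\]
For $\tau=0$ the mapping is the identity, and $(\alpha,\beta)=(1,0)$. In every case
$\alpha$ is also the shrinkage factor of the mapping itself:
\begin{equation}\label{eq:W}
W=\alpha I+\beta aa^T,\qquad \Prox_{\tau h}(a)=\alpha a,\qquad \alpha,\beta\ge0 .
\end{equation}

\item $\Prox_{\sigma p}(\cdot)$:

Given $a\in\R^n$, let $q:=\Prox_{\sigma p_2}(a)$, so that
$q_i=\sign(a_i)\max\{|a_i|-\sigma\lambda_2,0\}$. With $\tau_j:=\sigma\lambda_1\omega_j$
we have
\begin{equation}\label{eq:decomp}
\big(\Prox_{\sigma p}(a)\big)_{G_j}=\Prox_{\tau_jh}(q_{G_j}),\qquad j=1,\dots,J.
\end{equation}
We recall the argument of Yu \cite{Yu} for this known formula. The right-hand sides
are the blocks of $a':=\Prox_{\sigma p_1}(q)$. Each $a'_i$ is a nonnegative multiple
of $q_i$, so $a-q\in\sigma\partial p_2(q)\subseteq\sigma\partial p_2(a')$. Adding
$q-a'\in\sigma\partial p_1(a')$ gives $a-a'\in\sigma\partial p(a')$, which is
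\eqref{eq:decomp}.

The surrogate Jacobian $\hat\partial\Prox_{\sigma p}(a)$ of \cite{ZZST} consists of
the block diagonal matrices $\Diag(W_1\Theta_1,\dots,W_J\Theta_J)$, where
$W_j\in\partial\Prox_{\tau_jh}(q_{G_j})$, $\Theta_j=\Diag(\theta_{G_j})$ and
\begin{equation}\label{eq:theta}
\theta_i=1\ \text{ if }|a_i|>\sigma\lambda_2,\qquad
\theta_i\in[0,1]\ \text{ if }|a_i|=\sigma\lambda_2,\qquad
\theta_i=0\ \text{ otherwise}.
\end{equation}
The first case occurs exactly when $q_i\ne0$.

\item $\Pi_+(\cdot)$:

The Clarke Jacobian $\partial\Pi_+(a)$ consists of the matrices $\Diag(\gamma)$ with
\begin{equation}\label{eq:gamma}
\gamma_i=1\ \text{ if }a_i>0,\qquad
\gamma_i\in[0,1]\ \text{ if }a_i=0,\qquad
\gamma_i=0\ \text{ otherwise}.
\end{equation}
The first case occurs exactly when $(\Pi_+(a))_i\neq0$.
\end{itemize}

In each of these sets, the \emph{zero choice} is the element obtained by giving the
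value $0$ to every parameter $\beta$, $\theta_i$ or $\gamma_i$ that ranges over an
interval. For the zero choice,
\begin{equation}\label{eq:zero}
\alpha=0\ \Longrightarrow\ \beta=0,\qquad\qquad q_i=0\ \Longrightarrow\ \theta_i=0 .
\end{equation}

\section{The ALM subproblem for the dual problem $(D)$}\label{sec:alm}

Given a primal estimate $(x,y,z)$, put
\[
u_h:=y+\sigma u,\qquad u_p:=x-\sigma N^T\mu,\qquad u_r:=\sigma v_I-z .
\]
After $w$ and $s$ are eliminated and a constant is dropped, the ALM subproblem is to
minimize
\[
\varphi(\mu):=\inprod c\mu+\frac1{2\sigma}\Big(\norm{\Prox_{\sigma h}(u_h)}^2
+\norm{\Prox_{\sigma p}(u_p)}^2+\norm{\Pi_+(u_r)}^2\Big).
\]
The generalized Hessian $\hat\partial^2\varphi(\mu)$ used by the SSN method is, by
definition, the set of matrices
\begin{equation}\label{eq:H}
H=\sigma\big(\Diag(V_1,0,V_3)+NV_2N^T\big),
\end{equation}
where $V_1\in\partial\Prox_{\sigma h}(u_h)$,
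$V_2\in\hat\partial\Prox_{\sigma p}(u_p)$, $V_3\in\partial\Pi_+(u_r)$, and the zero
block has order $m_E$. The zero choices $V_1^0$, $V_2^0$, $V_3^0$ give the element
$\widehat H$ singled out in \cite{WT}.\footnote{If $\lambda_1=0$ and $q_{G_j}=0$, the
formula for $\widehat H$ in \cite{WT} has $W_j=0$ where ours has $W_j=I$. The matrix
$V_2^0$ is the same, since $\Theta_j=0$ for such a group.}

\section{Theoretical results}\label{sec:theory}

As in \cite{WT}, we form the matrices \eqref{eq:H} at the KKT point, that is, with
$(x,y,z)=(\bar x,\bar y,\bar z)$ and $\mu=\bar\mu$.

\subsection{Constraint nondegeneracy and the range of $\widehat H$}

Define the subspace
\[
\cL:=\big\{(\cB_Ed;\ \cB_Id+\hat d\,)\ \big|\ d\in S(\bar x),\ \hat d\in S(\bar z)\big\}.
\]
In the notation of \cite{WT}, $S(\bar x)$ is $\mathrm T^{\rm lin}(\bar x)$ and
$S(\bar z)$ is $\lin T_{\R^{m_I}_-}(\bar z)$. The primal constraint nondegeneracy
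condition is
\begin{equation}\label{eq:ND}
\cL=\R^{m_E}\times\R^{m_I}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:y}, every $H\in\hat\partial^2\varphi(\bar\mu)$ is symmetric
positive semidefinite and satisfies
\begin{equation}\label{eq:main}
\Range H\ \supseteq\ \Range\widehat H\ =\ \R^m\times\cL .
\end{equation}
Consequently the following statements are equivalent.
\begin{itemize}
\item[(i)] The primal constraint nondegeneracy condition \eqref{eq:ND} holds.
\item[(ii)] Every $H\in\hat\partial^2\varphi(\bar\mu)$ is positive definite.
\item[(iii)] The matrix $\widehat H$ is positive definite.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:fixed} and \eqref{eq:W}, $V_1=\alpha I+\beta u_hu_h^T$ with
$\alpha u_h=\bar y\ne0$. So $\alpha>0$, and $V_1$ is positive definite. By
\eqref{eq:fixed} and \eqref{eq:gamma}, $V_3$ is a nonnegative diagonal matrix and
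\begin{equation}\label{eq:V3}
\Range V_3\supseteq\Range V_3^0=S(\bar z).
\end{equation}

Let $q=\Prox_{\sigma p_2}(u_p)$. Since $\theta_i=1$ whenever $q_i\ne0$, we have
$q_{G_j}^T\Theta_j=q_{G_j}^T$. Hence, by \eqref{eq:fixed}--\eqref{eq:decomp}, the
$j$th blocks of $V_2$ and $\bar x$ are
\[
W_j\Theta_j=\alpha_j\Theta_j+\beta_j\,q_{G_j}q_{G_j}^T
\qquad\text{and}\qquad \bar x_{G_j}=\alpha_j\,q_{G_j}.
\]
Both summands are symmetric positive semidefinite, and therefore so is $V_2$. Let
$i\in G_j$. If $\bar x_i\ne0$, then $\alpha_j\theta_i>0$. The $i$th unit vector then
lies in the range of the diagonal summand, and so in $\Range V_2$ by Lemma
\ref{lem:range}. If $\bar x_i=0$, then $\alpha_j=0$ or $q_i=0$. For the zero choice,
\eqref{eq:zero} turns this into $\alpha_j=\beta_j=0$ or $\theta_i=q_i=0$, so the $i$th
row of $V_2^0$ vanishes. Thus
\begin{equation}\label{eq:V2}
\Range V_2\supseteq\Range V_2^0=S(\bar x).
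\end{equation}

By Lemma \ref{lem:range} applied to \eqref{eq:H}, $H$ is symmetric positive
semidefinite and
\[
\Range H=\big(\R^m\times\{0\}\times\Range V_3\big)+N\Range V_2 .
\]
Substituting \eqref{eq:V3} and \eqref{eq:V2} gives \eqref{eq:main}. A symmetric
positive semidefinite matrix is positive definite exactly when its range is the whole
space. As $\widehat H\in\hat\partial^2\varphi(\bar\mu)$, relation \eqref{eq:main}
shows that each of (ii) and (iii) is equivalent to (i).
\end{proof}

\subsection{Remarks on the nondegeneracy condition}

These remarks concern the meaning and scope of the theorem. The proof above does not
depend on them.

\paragraph{I: the origin of the condition.}
For a system $M\xi=c$, $\xi\in K$, with $K$ closed and convex, constraint
nondegeneracy at $\bar\xi$ means that $M$ maps $\lin T_K(\bar\xi)$ onto the whole
space \cite{Rob,BS}. In \cite{WT} this notion is applied to the epigraphical form of
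$(P)$, where
\[
K=\{(x,y,z,\eta)\mid z\le0,\ p(x)\le\eta\},\qquad
M(x,y,z,\eta)=(\cA x-y;\ \cB_Ex;\ \cB_Ix+z),
\]
and $\bar\eta=p(\bar x)$. The tangent cone to $\epi p$ at $(\bar x,\bar\eta)$ is the
epigraph of $p'(\bar x;\cdot)$, so $(d,t)$ is in its lineality space if and only if
$p'(\bar x;d)\le t\le-p'(\bar x;-d)$. Such a $t$ exists if and only if
\begin{equation}\label{eq:lin}
p'(\bar x;d)+p'(\bar x;-d)=2\lambda_1\sum_{j:\,\bar x_{G_j}=0}\omega_j\norm{d_{G_j}}
+2\lambda_2\sum_{i:\,\bar x_i=0}|d_i|
\end{equation}
vanishes. For $\lambda_2>0$ this means $d\in S(\bar x)$. Since $y$ is free, we obtain
$M\lin T_K(\bar\xi)=\R^m\times\cL$, and nondegeneracy is \eqref{eq:ND}.

\paragraph{II: the two rows form one condition.}
In \cite{WT}, condition \eqref{eq:ND} is displayed in two rows,
$\cB_ES(\bar x)=\R^{m_E}$ and $\cB_IS(\bar x)+S(\bar z)=\R^{m_I}$. The same vector
$d\in S(\bar x)$ must serve in both, as it does in the proof of (i)$\Rightarrow$(ii)
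there. With independent rows the statement would be false. Take $n=2$,
$m=m_E=m_I=1$, singleton groups of weight $1$, $\lambda_1=\lambda_2=\frac12$, and
\[
\cA=0,\qquad \cB_E=(1\ \ 0),\qquad \cB_I=(1\ \ 1),\qquad b=c_E=c_I=1 .
\]
Then $\bar x=(1;0)$, $\bar y=-1$, $\bar z=0$, $\bar\mu=(-1;-1;0)$ is a KKT point, and
each row holds by itself. However, $\cL=\{(t;t)\mid t\in\R\}$, so $\widehat H$ is
singular.

\paragraph{III: the case $\lambda_2=0$.}
Theorem \ref{thm:main} covers this case with the formulas of \cite{WT}. One may prefer
to use the exact Jacobian $\Theta_j=I$ in place of \eqref{eq:theta}, and the zero set
$T$ of \eqref{eq:lin} in place of $S(\bar x)$. The theorem remains true after both
changes. The $j$th block of $V_2$ is then $W_j$, which is positive definite if
$\alpha_j>0$ and whose zero choice vanishes if $\alpha_j=0$. Since $\alpha_j=0$
exactly when $\lambda_1>0$ and $\bar x_{G_j}=0$, relation \eqref{eq:V2} holds with $T$
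in place of $S(\bar x)$, and the rest of the proof is unchanged.

\paragraph{IV: points that are not optimal.}
Optimality entered the proof only through \eqref{eq:fixed}. Hence \eqref{eq:main}
holds for arbitrary $(x,y,z)$ and $\mu$ if $\bar y$, $\bar x$ and $\bar z$ are
replaced, in Assumption \ref{as:y} and in $\cL$, by $\Prox_{\sigma h}(u_h)$,
$\Prox_{\sigma p}(u_p)$ and $-\Pi_+(u_r)$. The criterion therefore applies to every
SSN iterate with $\norm{u_h}>\sigma$.

\section{Conclusion}\label{sec:conclusion}

We have derived the theorem of Wang and Tang from one computation of a range. The
Jacobians $V_2^0$ and $V_3^0$ have the coordinate subspaces $S(\bar x)$ and
$S(\bar z)$ as their ranges, other choices can only enlarge these, and the ranges of
positive semidefinite matrices add. When nondegeneracy fails, the same computation
shows that the nullity of $\widehat H$ is the codimension of $\cL$.

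\end{document}
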